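# Two Objectives Force a Logarithm in the Smoothing Accelerated Proximal Gradient Method with Moreau Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of Huang's smoothing accelerated proximal gradient method (SAPGM) for convex composite multiobjective optimization. The smoothing functions are Moreau envelopes of Lipschitz terms, the smoothing parameter has order $1/(k\ln^\sigma k)$ with $0\le\sigma\le1$, and the extrapolation parameter is $\alpha>3$. We assume a bounded distance from the starting point to dominating points. With one objective, the worst-case error has order $\ln^\sigma k/k$ and the iterates always converge, so $\sigma=0$ gives $O(1/k)$. With two or more objectives, the order is $\ln^{1-\sigma}k/k$ for $\sigma<1/2$, $\sqrt{\ln k}\,\ln\ln k/k$ for $\sigma=1/2$, and $\ln^\sigma k/k$ for $\sigma>1/2$. For each choice of parameters with $\sigma\le1/2$, we construct one bi-objective problem in $\mathbb R^8$ on which the rate $O(\ln^\sigma k/k)$ fails and the iterates tend to infinity. Changing one index in the subproblem restores the single-objective guarantees for any number of objectives.

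## 1. Introduction

In multiobjective optimization, several functions are to be made small at once. One looks for a weakly Pareto optimal point, that is, a point from which they cannot all be strictly decreased. We consider the composite problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,\tag{1}$$

where $f_i$ and $g_i$ are convex and may be nonsmooth.

For smooth $f_i$, Tanabe, Fukuda and Yamashita [13] obtained the rate $O(1/k^2)$ with an accelerated method built on a min–max subproblem. For nonsmooth $f_i$, one can use smooth approximations [6, 10] whose parameter $\mu_k$ decreases during the run. Bian and Wu [2] did this for one objective with $\mu_k\asymp1/(k\ln^\sigma k)$. Huang [7] combined their scheme with the subproblem of [13]. For the resulting method, SAPGM, he states the rate $o(\ln^\sigma k/k)$ and convergence of the iterates when $1/2<\sigma\le1$. A later variant [8] has rate $O(\ln k/k)$ on compact level sets.

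With one objective, such logarithms are known to be avoidable. They appear in [5, 11], but Tran-Dinh [16] and Boţ and Böhm [3] reached $O(1/k)$ by using the structure of the Moreau envelope. One might therefore expect that, for this standard smoothing, the condition $\sigma>1/2$ in [7] can be dropped.

We prove that it can be dropped for one objective and cannot be dropped for two. Under Assumption 3.1, with Moreau smoothing and $\alpha>3$, the worst-case merit value after $N$ steps has the following order.

| | $0\le\sigma<\frac12$ | $\sigma=\frac12$ | $\frac12<\sigma\le1$ |
|---|---|---|---|
| $m=1$ | $\ln^\sigma N/N$ | $\sqrt{\ln N}/N$ | $\ln^\sigma N/N$ |
| $m\ge2$ | $\ln^{1-\sigma}N/N$ | $\sqrt{\ln N}\,\ln\ln N/N$ | $\ln^\sigma N/N$ |

Thus, for $m\ge2$, no $\sigma\in[0,1]$ guarantees even $O(\sqrt{\ln N}/N)$. For $\sigma\le1/2$, both conclusions of [7] fail on a single problem. The loss arises because the subproblem re-evaluates its reference values at the new smoothing parameter. If the old values are kept, the first row of the table holds for every $m$. In particular, our lower bounds concern SAPGM and are not oracle bounds.

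Multiobjective lower bounds can be obtained by lifting a scalar hard instance, as in [12]. That approach cannot separate the two rows above, and to our knowledge the separation is new. Our examples use the fact that the multipliers of two objectives can vary with the position. The resulting force has the classical Clebsch form $\nabla\psi+\omega\nabla p$ and need not be a gradient. It can therefore keep two coordinates on a slowly shrinking spiral despite the damping. The spiral leaves enough slack in the convexity inequalities to push the other coordinates far from the starting point. As in convex interpolation [15], we prescribe the iterates first and recover the functions from them.

Section 2 collects preliminaries and Section 3 states the method. Section 4 proves the upper bounds. Section 5 gives the construction, and Section 6 derives the lower bounds.

## 2. Preliminary Results

Vector inequalities are componentwise, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that depend only on the parameters of the method. We write $a\asymp b$ if $cb\le a\le Cb$.

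Let $f$ be convex and $1$-Lipschitz. Its Moreau envelope is

$$\tilde f(x,\mu)=\min_v\Big\{f(v)+\frac{\|v-x\|^2}{2\mu}\Big\}=\max_{\|s\|\le1}\Big\{\langle s,x\rangle-f^*(s)-\frac\mu2\|s\|^2\Big\},$$

with $\tilde f(\cdot,0)=f$. It is a smoothing function in the sense of [6, 7]. It is jointly convex in $(x,\mu)$, its gradient in $x$ is $1/\mu$-Lipschitz, and

$$0\le\tilde f(x,\mu')-\tilde f(x,\mu)\le(\mu-\mu')/2\qquad(0\le\mu'\le\mu).\tag{2}$$

We put $\tilde F_i=\tilde f_i+g_i$.

**Lemma 2.1.** *Let $L\le f$ be affine with gradient $s$, and suppose that $L=f$ at $x-\mu s$. Then $\tilde f(x,\mu)=L(x)-\mu\|s\|^2/2$ and $\nabla\tilde f(x,\mu)=s$.*

*Proof.* We have $s\in\partial f(x-\mu s)$, so the minimum defining $\tilde f(x,\mu)$ is attained at $x-\mu s$. ∎

We measure the error by the merit function of [14],

$$u_0(x)=\sup_z\min_i\,[F_i(x)-F_i(z)].$$

It is nonnegative and vanishes exactly at the weakly Pareto optimal points.

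## 3. The Smoothing Accelerated Proximal Gradient Method and a Lagged Variant

Fix the parameters $\alpha>3$, $\mu_0>0$, $\gamma\in(0,1]$ and $\sigma\in[0,1]$. Put

$$t_k=k+\alpha-2,\qquad\beta_k=\frac{k-1}{t_{k+1}},\qquad\mu(t)=\frac{\mu_0}{t\ln^\sigma t},\qquad\mu_k=\mu(t_k)\quad(k\ge1).$$

**Algorithm 1 (SAPGM).** Start from $x^{-1}=x^0$. For $k\ge0$, let $y^k=x^k+\beta_k(x^k-x^{k-1})$ and $c_i^k=\tilde F_i(x^k,\mu_{k+1})$. Let $x^{k+1}$ minimize

$$\max_i\Big[\tilde f_i(y^k,\mu_{k+1})+\langle\nabla\tilde f_i(y^k,\mu_{k+1}),x-y^k\rangle+g_i(x)-c_i^k\Big]+\frac{\|x-y^k\|^2}{2\gamma\mu_{k+1}}.\tag{3}$$

This is the method of [7] without its stopping test. Its backtracking is never triggered when $\gamma\le1$. The coefficient $\ell$ of [7] is read as $1/(\gamma\mu_{k+1})$, as in the analysis given there.

The **lagged variant** uses $c_i^k=\tilde F_i(x^k,\mu_k)$ for $k\ge1$. For $m=1$, the two methods coincide.

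**Assumption 3.1.** Each $f_i$ is convex and $1$-Lipschitz, and each $g_i:\mathbb R^n\to\mathbb R$ is convex. Whenever $F_i(x)\le F_i(x^0)+\mu_1/2$ for all $i$, there is a point $z$ with $F(z)\le F(x)$ and $\|z-x^0\|\le1$.

This is a normalized form of the level-set assumptions in [7, 13]. Define

$$S_k=1+\sum_{l=1}^kl\mu_l^2.$$

As $k\to\infty$, the order of $S_k$ is $\ln^{1-2\sigma}k$ for $\sigma<1/2$, $\ln\ln k$ for $\sigma=1/2$, and $1$ for $\sigma>1/2$.

We shall use the facts $k\mu_k\le C$, $k\sqrt{\mu_k}\to\infty$ and $\mu_k-\mu_{k+1}\asymp\mu_k/k$. Since $t_k\mu_k$ is nonincreasing, we also have

$$|\sqrt{\mu_j}-\sqrt{\mu_k}|\ge c\sqrt{\mu_{j\wedge k}}\,\min\Big\{1,\frac{|j-k|}{j\wedge k}\Big\},\qquad j\wedge k=\min\{j,k\}.\tag{4}$$

For any sequence $(z_k)$, write $\hat z_k=z_{k-1}+\beta_{k-1}(z_{k-1}-z_{k-2})$. Given a sequence $(e_k)_{k\ge1}$, let $\mathcal Te$ be the solution of $z_k=\hat z_k+\gamma\mu_ke_k$ with $z_{-1}=z_0=0$. Then

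$$(\mathcal Te)_k-(\mathcal Te)_{k-1}=\gamma\sum_{l=1}^k\mu_le_l\prod_{i=l}^{k-1}\beta_i,\qquad\prod_{i=l}^{k-1}\beta_i\asymp(l/k)^\alpha\quad(2\le l\le k).\tag{5}$$

Hence $\mathcal T$ preserves order and maps finitely supported sequences to bounded ones. The response $\varsigma=\mathcal T1$ to a unit force satisfies $\varsigma_k-\varsigma_{k-1}\asymp k\mu_k$ and $\varsigma_k\asymp k^2\mu_k$.

## 4. The Convergence Rate Analysis of SAPGM

### 4.1. Basic Estimates

We treat both methods together, with $\iota=1$ for SAPGM and $\iota=0$ for the lagged variant. The energy below is of the type used in [1, 2]. Its function-value term can be negative, so we do not rely on the estimates of [7]. Put

$$q_k=t_k\mu_k,\qquad\Delta_k=x^k-x^{k-1},\qquad V_k=\frac{\|\Delta_k\|^2}{2\gamma\mu_k},\qquad H_i^k=\tilde F_i(x^k,\mu_k)+\frac{\mu_k}2+V_k,$$

$$W_k(z)=\min_i[\tilde F_i(x^k,\mu_k)-F_i(z)],\qquad D_k(z)=\|x^{k-1}-z+t_k\Delta_k\|^2+(\alpha-2)\|x^{k-1}-z\|^2,$$

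and $\mathscr E_k(z)=2\gamma q_kt_kW_k(z)+D_k(z)$.

**Proposition 4.1.** *For all $k\ge1$ and all $i$, we have $H_i^{k+1}\le H_i^k$ and $F_i(x^k)\le H_i^k\le F_i(x^0)+\mu_1/2$. If $F_i(z)\le H_i^k$ for all $i$, then*

$$\mathscr E_{k+1}(z)\le\mathscr E_k(z)+\gamma(q_k^2-q_{k+1}^2)+\iota\gamma t_{k+1}\mu_{k+1}^2.\tag{6}$$

*Proof.* The descent lemma, the strong convexity of (3) and the convexity of $\tilde f_i$ give, for every $v$,

$$\max_i[\tilde F_i(x^{k+1},\mu_{k+1})-c_i^k]\le\max_i[\tilde F_i(v,\mu_{k+1})-c_i^k]+\frac{\|v-y^k\|^2-\|v-x^{k+1}\|^2}{2\gamma\mu_{k+1}}.\tag{7}$$

Since $\sigma\le1$ and $\ln t_{k+1}>1$, we have $1-1/t_k\le q_{k+1}/q_k\le1$. In particular $\beta_k^2\mu_k\le\mu_{k+1}$. Taking $v=x^k$ in (7) and using (2) gives $H_i^{k+1}\le H_i^k$. For $k=0$, the same choice gives $H_i^1\le F_i(x^0)+\mu_1/2$. The inequality $F_i(x^k)\le H_i^k$ follows from (2).

Now take $v=(t_kx^k+z)/t_{k+1}$, and let $W'=\min_i[c_i^k-F_i(z)]$. The left side of (7) is at least $W_{k+1}-W'$.

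For SAPGM, convexity in $x$ and (2) give

$$t_{k+1}\tilde F_i(v,\mu_{k+1})\le t_kc_i^k+F_i(z),\qquad W'\le W_k+(\mu_k-\mu_{k+1})/2.$$

For the lagged variant, $W'=W_k$. Joint convexity at the point $(v,q_k/t_{k+1})$, together with (2), gives

$$t_{k+1}\tilde F_i(v,\mu_{k+1})\le t_kc_i^k+F_i(z)+(q_k-q_{k+1})/2.$$

In both cases,

$$t_{k+1}W_{k+1}\le t_kW_k+\frac{q_k-q_{k+1}+\iota\mu_{k+1}}2+\frac{t_{k+1}^2\big(\|v-y^k\|^2-\|v-x^{k+1}\|^2\big)}{2\gamma q_{k+1}}.\tag{8}$$

Expanding the squares shows that the last numerator equals

$$D_k-D_{k+1}-(\alpha-2)(t_k+k-1)\|\Delta_k\|^2\le D_k-D_{k+1}-t_k\|\Delta_k\|^2.$$

The hypothesis on $z$ gives $W_k\ge-\mu_k/2-V_k$, so

$$2\gamma(q_{k+1}-q_k)t_kW_k\le\gamma q_k(q_k-q_{k+1})+t_k\|\Delta_k\|^2.$$

Multiplying (8) by $2\gamma q_{k+1}$ and using the last two displays yields (6). ∎

**Theorem 4.2.** *Under Assumption 3.1,*

$$u_0(x^N)\le C\,\frac{1+\iota S_N}{N^2\mu_N}\qquad(N\ge1).$$

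*Proof.* Inequality (7) with $k=0$ and $v=z$ gives

$$2\gamma\mu_1W_1(z)\le\|z-x^0\|^2-\|z-x^1\|^2.$$

Apply this to the point $z$ that Assumption 3.1 provides for $x^1$. Then $W_1(z)\ge-\mu_1/2$, so $\|x^1-x^0\|\le C$. It follows that $\mathscr E_1(z)\le C$ for every $z$ with $\|z-x^0\|\le1$.

By Proposition 4.1 and Assumption 3.1, the supremum defining $u_0(x^N)$ may be restricted to points with $F(z)\le F(x^N)$ and $\|z-x^0\|\le1$. For such a point, (6) holds for all $k<N$. Summing and using (2), we obtain

$$2\gamma t_N^2\mu_N\min_i[F_i(x^N)-F_i(z)]+D_N(z)\le\mathscr E_N(z)+\gamma q_N^2\le C(1+\iota S_N).\tag{9}$$

This proves the bound. ∎

### 4.2. Sequential Convergence

The next proof uses the cluster-point argument of Jang and Ryu [9]; see also [4].

**Theorem 4.3.** *Under Assumption 3.1, the iterates converge to a weakly Pareto optimal point in each of two cases: SAPGM with $\sigma>1/2$, and the lagged variant with any $\sigma\in[0,1]$.*

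*Proof.* In both cases, the right side of (9) is bounded. Hence $x^k$ and $t_k\Delta_k$ are bounded, and $V_k\to0$. Thus $F(x^k)$ tends to the limit $H^\infty$ of the nonincreasing sequence $H^k$, and every cluster point $z$ satisfies $F(z)=H^\infty$.

For such a point, (6) holds for all $k$ with summable errors. Also $\mathscr E_k(z)\ge-\gamma q_k^2-t_k^2\|\Delta_k\|^2$. Therefore $\mathscr E_k(z)$ converges.

Let $z,z'$ be cluster points and put $h_k=\langle x^k,z-z'\rangle$. Since $W_k(z)=W_k(z')$, the convergence of $\mathscr E_k(z)-\mathscr E_k(z')$ means that

$$(\alpha-1)h_{k-1}+t_k(h_k-h_{k-1})$$

converges. So $h_k$ is a convex combination of $h_{k-1}$ and a term of a convergent sequence, with weight $(\alpha-1)/t_k$ on the latter. These weights are not summable, so $h_k$ converges. This forces $z=z'$.

Finally, $u_0$ is lower semicontinuous and $u_0(x^k)\to0$, so the limit is weakly Pareto optimal. ∎

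## 5. Construction of Bi-objective Problems

### 5.1. A Shrinking Spiral

Identify $\mathbb R^2$ with $\mathbb C$, and define

$$\varphi(t)=\int_{t_1}^t\sqrt{\mu(s)}\,ds,\qquad X(t)=\sqrt{\mu(t)}\,e^{\mathrm i\varphi(t)},\qquad X_k=X(t_k),\qquad a_k^X=\frac{\hat X_k-X_k}{\gamma\mu_k}.$$

Thus $a_k^X$ is the gradient that the iteration must see in order to follow the spiral. In this section and the next, for indices $j\ne k$, we write $n=j\wedge k$ and $\rho=|X_j-X_k|$.

**Lemma 5.1.** *There are $C^2$ functions $\psi,p$ near $0\in\mathbb C$ that vanish to second order at $0$, and sequences $\omega_k\in[-1,1]$ and $b_k\to1/(2\gamma)$, such that the following hold for all large $j\ne k$.*

*(i) $a_k^X=\nabla\psi(X_k)+\omega_k\nabla p(X_k)+2b_kX_k=X_k/\gamma+O(1/k)$.*

*(ii) The numbers $d_k=\dfrac{p(X_{k+1})-p(X_k)}{\mu_k-\mu_{k+1}}$ are bounded, and*

$$|\omega_j-\omega_k|+|b_j-b_k|+|d_j-d_k|\le C\rho/\sqrt{\mu_n}.$$

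*(iii) $\rho\ge c\mu_n$.*

*Proof.* For a weight $\varpi=t^a\mu^b$, let $O^*(\varpi)$ denote a smooth function of large $t$ whose $l$-th derivative is $O(\varpi t^{-l})$ for every $l\ge0$. These classes multiply as their weights do and are stable under bounded shifts of $t$. Both $1/\mu'$ and $1/(\mu(t)-\mu(t+1))$ are $O^*(t/\mu)$.

(i) We have $X'/X=\mathrm i\sqrt\mu+O^*(1/t)$. Consequently,

$$X''/X=-\mu+O^*(\sqrt\mu/t),\qquad X(t-s)/X(t)=1+O^*(\sqrt\mu)\quad\text{uniformly for }|s|\le2.$$

Since $\beta_{k-1}=1-\alpha/t_k$, at $t=t_k$ we have

$$\hat X_k-X_k=-\int_0^1\!\!\int_0^1X''(t-s-s')\,ds\,ds'-\frac\alpha t\int_1^2X'(t-s)\,ds.$$

Using $t\mu\le C$, we find real functions $A,E=O^*(\sqrt\mu/t)$ such that

$$a_k^X=X_k\Big(\frac1\gamma+\frac{A(t_k)+\mathrm iE(t_k)}{\mu_k}\Big)=\frac{X_k}\gamma+O(1/k).\tag{10}$$

On a small punctured disc, define $t=t(X)$ by $\mu(t)=|X|^2$, and let $\varphi=\arg X$. Put

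$$\psi=-E\sin\varphi\cos\varphi,\qquad p=2E\sin\varphi,\qquad\omega=\cos\varphi,\qquad b=\frac1{2\gamma}+\frac A{2\mu}-\frac{E'}{\mu'}\sin\varphi\cos\varphi.$$

Let $\omega_k,b_k$ be the values at $X_k$. For $l\le2$, the $l$-th derivatives of $\psi$ and $p$ are $O\big(|X|^{2-l}/(t\sqrt\mu)\big)$. Since $t\sqrt\mu\to\infty$, both extend to $C^2$ functions vanishing to second order at $0$. For the same reason, $b_k\to1/(2\gamma)$.

In the coordinates $(\mu,\varphi)$,

$$\partial_\varphi\psi+\omega\,\partial_\varphi p=E,\qquad\partial_\mu\psi+\omega\,\partial_\mu p=\frac{E'}{\mu'}\sin\varphi\cos\varphi.$$

Together with $\nabla\varphi=\mathrm iX/\mu$, $\nabla\mu=2X$ and (10), this proves (i).

(ii) Let $\vartheta=\varphi(t+1)-\varphi(t)=O^*(\sqrt\mu)$. At $t=t_k$,

$$p(X_{k+1})-p(X_k)=2E(t+1)\sin\vartheta\cos\varphi+2\big[E(t+1)\cos\vartheta-E(t)\big]\sin\varphi.$$

The coefficients of $\cos\varphi$ and $\sin\varphi$ are $O^*(\mu/t)$. Hence $\omega_k$, $b_k$ and $d_k$ are polynomials in $\cos\varphi(t_k)$ and $\sin\varphi(t_k)$ with $O^*(1)$ coefficients.

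Between $t_j$ and $t_k$, such a coefficient changes by at most $C\min\{1,|j-k|/n\}$. By (4), this is at most $C\rho/\sqrt{\mu_n}$. Moreover,

$$|e^{\mathrm i\varphi(t_j)}-e^{\mathrm i\varphi(t_k)}|\le2\rho/\sqrt{\mu_n}.\tag{11}$$

This proves (ii).

(iii) The difference $|\varphi(t_j)-\varphi(t_k)|$ lies between $\sqrt{\mu_{n+1}}$ and $|j-k|\sqrt{\mu_n}$. If it is at most $\pi$, then (11) gives $\rho\ge c\mu_n$. Otherwise $|j-k|\ge\pi/\sqrt{\mu_n}$, and (4) gives $\rho\ge c\min\{\sqrt{\mu_n},1/n\}\ge c\mu_n$. ∎

### 5.2. Reproducing a Forced Iteration

The next proposition shows that SAPGM with two objectives can reproduce a scalar inertial method that is driven by an external force $\nu_k$.

**Proposition 5.2.** *There are $\epsilon,\eta\in(0,1)$ and an integer $K$ with $\mu_K\le1$, depending only on the parameters, with the following property.*

*Let $\chi:\mathbb R^2\to[0,\infty)$ be convex and $1$-Lipschitz, with $\chi(0)=0$. Let $\nu_k\in\mathbb R^2$ vanish for $k\le K$, and define*

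$$r_{-1}=r_0=0,\qquad r_k=\operatorname{prox}_{\gamma\mu_k\chi}(\hat r_k+\gamma\mu_k\nu_k).\tag{12}$$

*Suppose there are real numbers $\phi_k$ such that, for all $j,k>K$,*

$$\langle\nu_k,r_j\rangle\ge0,\qquad\|\nu_k\|+|\phi_k|+\langle\nu_k,r_k\rangle\le\epsilon\mu_k,\tag{13}$$

$$\phi_j-\phi_k+\langle\nu_k,r_j-r_k\rangle\ge-\epsilon(\sqrt{\mu_j}-\sqrt{\mu_k})^2.\tag{14}$$

*Then there are a bi-objective problem on $\mathbb R^8$ and a starting point with $\|x^0\|\le1$ such that:*

*(a) the $f_i$ are $1$-Lipschitz, the origin minimizes both objectives, and every weakly Pareto optimal point minimizes both objectives;*

*(b) the SAPGM iterates satisfy $\|x^k\|\ge\eta\|r_k\|$ and $u_0(x^k)\ge\eta^2\chi(r_k)$.*

In particular, Assumption 3.1 holds for this problem.

*Proof.* We label the objectives by $\pm$. We choose $\epsilon$, $K$, a large number $h$, and $\eta$, in this order. No estimate below depends on $\chi$, $\nu$ or $\phi$.

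**Step 1: the trajectory.** Write points of $\mathbb R^7$ as

$$\xi=(X,M,P,Y,r)\in\mathbb C\times\mathbb R^3\times\mathbb R^2,\qquad\xi'=(X,M,P).$$

The coordinate $Y$ serves only to start the motion from rest. Let $\pi_k$ be the sequence $\mathcal T(1_{\{k\le K\}})$, shifted by a constant so that $\pi_{K+1}=0$. It is nondecreasing. By (5), for $1\le j\le K$,

$$-\pi_j\ge c\sum_{l=j+1}^{K+1}l\mu_l.$$

The right side is at least $cK\mu_j$ if $j\ge K/2$, and at least $cK^2\mu_K$ if $j<K/2$. Hence, for large $K$,

$$-\pi_j\ge2\mu_j\qquad(1\le j\le K).\tag{15}$$

Put $p_k=p(X_k)$ and $\xi_k=(\xi_k',h\pi_k,r_k)$, where

$$\xi_k'=(X_k,\mu_k/\epsilon,p_k/\epsilon)\quad(k\ge K-1),\qquad\xi_k'=\xi_K'+(\varsigma_K-\varsigma_k)a_*\quad(k\le K).$$

The choice $a_*=(\xi_{K-1}'-\xi_K')/(\varsigma_K-\varsigma_{K-1})$ makes these definitions agree. Set

$$a_k=(a_*,-h,0)\quad(k\le K),\qquad a_k=\Big(\frac{\hat\xi_k'-\xi_k'}{\gamma\mu_k},\,0,\,-\nu_k\Big)\quad(k>K).$$

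Since $r_k=0$ for $k\le K$, we have for all $k\ge1$

$$\hat\xi_k-\xi_k=\gamma\mu_k(a_k+\zeta_k).\tag{16}$$

Here $\zeta_k\in\partial\chi(r_k)$ is placed in the $r$-coordinates, and $\zeta_k=0$ for $k\le K$.

**Step 2: affine pieces.** Let $e_M,e_P$ be the coordinate vectors of $M$ and $P$. For $k>K$, define

$$a_k^\pm=a_k+(\pm1-\omega_k)\,\epsilon\,(e_P+d_ke_M),\qquad b_k^\pm=b_k+(\pm1-\omega_k)d_k,$$

$$\ell_k^\pm(\xi,\mu)=\psi(X_k)+\phi_k\pm p_k+\langle a_k^\pm,\xi-\xi_k\rangle-b_k^\pm(\mu-\mu_k).$$

For $0\le k\le K$, put $a_k^\pm=a_k$, $b_k^\pm=0$ and

$$\ell_k^\pm(\xi,\mu)=\pm p_{K+1}+\langle a_*,\xi'\rangle-h\,(Y-h\pi_K/2).$$

The method will evaluate the envelopes only at points of the sets

$$\mathcal P_j=\{(\hat\xi_j,\mu_j),\ (\xi_j,\mu_{j+1})\},\qquad j\ge1.$$

We claim that the quantities

$$G_{jk}^\pm=\ell_j^\pm-\ell_k^\pm-\tfrac\mu2\|a_j^\pm-a_k^\pm\|^2$$

satisfy, on $\mathcal P_j$,

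$$G_{jk}^\pm\ge\rho^2/8\quad\text{if }j,k>K,\ j\ne k;\qquad G_{jk}^\pm\ge1\quad\text{if exactly one of }j,k\text{ is at most }K.\tag{17}$$

We also claim that every $\ell_k^\pm(\cdot,0)$ is nonpositive on the closed convex cone

$$\mathcal Q=\{\xi:\ \xi'=0,\ Y\ge0,\ \langle\nu_l,r\rangle\ge0\text{ for all }l\}.$$

**Step 3: indices larger than $K$.** In this step, $C$ is independent of $\epsilon$ and $K$. The symbol $o(1)$ tends to zero as $K\to\infty$ with $\epsilon$ fixed, uniformly in $j,k>K$. Let

$$Q_k(X)=\psi(X)+\omega_kp(X)+b_k|X|^2-\langle a_k^X,X\rangle.$$

By Lemma 5.1, $\nabla Q_k(X_k)=0$. For large $K$, the Hessian of $Q_k$ is at least $\frac12I$ on the disc $|X|^2\le\mu_K$. Hence, on this disc,

$$Q_k(X)-Q_k(X_k)\ge\tfrac14|X-X_k|^2.\tag{18}$$

At the point $(\xi_j,\mu_j)$, the terms containing $d_k$ cancel. For both signs we obtain

$$\ell_j^\pm-\ell_k^\pm=\big[Q_k(X_j)-Q_k(X_k)\big]+\big[\phi_j-\phi_k+\langle\nu_k,r_j-r_k\rangle\big]-\frac{a_k^M(\mu_j-\mu_k)+a_k^P(p_j-p_k)}\epsilon,\tag{19}$$

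where $a_k^M,a_k^P$ are the corresponding components of $a_k$.

Since $d_k$ is bounded, $|a_k^M|+|a_k^P|\le C/(\epsilon k)$. Since $|\nabla p(X)|\le C|X|$, we have $|\mu_j-\mu_k|+|p_j-p_k|\le C\sqrt{\mu_n}\,\rho$. Lemma 5.1(iii) gives

$$\frac{\sqrt{\mu_n}}n=o(1)\,\rho.\tag{20}$$

So the last term in (19) is $o(1)\rho^2$. By (14) and (18), the whole expression (19) is at least $(\frac14-\epsilon-o(1))\rho^2$.

Next, $a_k$ differs from $(X_k/\gamma,0,\dots,0)$ by at most $C/(\epsilon k)$. Together with (20) and Lemma 5.1(ii), this yields

$$\|a_j\|\le(C+o(1))\sqrt{\mu_j},\qquad\|a_j^\pm-a_k^\pm\|\le(C\epsilon+o(1))\frac\rho{\sqrt{\mu_n}},\qquad|b_j^\pm-b_k^\pm|\le\frac{C\rho}{\sqrt{\mu_n}}.\tag{21}$$

Three terms remain to be estimated.

- By (16), moving from $\xi_j$ to $\hat\xi_j$ changes (19) by $\gamma\mu_j[\langle a_j^\pm-a_k^\pm,a_j\rangle+\langle\nu_k-\nu_j,\zeta_j\rangle]$. Its absolute value is at most $(C\epsilon+o(1))\mu_j\rho+2\epsilon\mu_j\mu_n\le(C\epsilon+o(1))\rho^2$.
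- Moving from $\mu_j$ to $\mu_{j+1}$ changes (19) by $(b_j^\pm-b_k^\pm)(\mu_j-\mu_{j+1})$. This is $o(1)\rho^2$ by (20) and (21).
- The term $\frac\mu2\|a_j^\pm-a_k^\pm\|^2$ is at most $(C\epsilon^2+o(1))\rho^2$.

Choosing $\epsilon$ small and then $K$ large proves the first part of (17).

The computation that gave (19) also gives

$$-\ell_k^\pm(0,0)=Q_k(0)-Q_k(X_k)-\phi_k-\langle\nu_k,r_k\rangle+\frac{a_k^M\mu_k+a_k^Pp_k}\epsilon\ge\big(\tfrac14-\epsilon-o(1)\big)\mu_k>0.$$

On $\mathcal Q$ we have $\ell_k^\pm(\xi,0)=\ell_k^\pm(0,0)-\langle\nu_k,r\rangle$, which is therefore negative.

**Step 4: the initial piece.** Now $\epsilon$ and $K$ are fixed, and $O(1)$ is uniform in $h$ and in the indices. The functions $\ell_k^\pm$ with $k>K$ do not depend on $Y$, and their coefficients are uniformly bounded.

Suppose $j\le K<k$. On $\mathcal P_j$ we have $Y\le h\pi_j$ and $r=0$. By (15), $\ell_j^\pm\ge h^2\mu_j-O(1)$, while $\ell_k^\pm=O(1)$.

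Suppose $k\le K<j$. On $\mathcal P_j$ we have $Y\ge0$. By (15), $\ell_k^\pm\le-h^2\mu_K+O(1)$, while $\ell_j^\pm=O(1)$.

In both cases $\|a_j^\pm-a_k^\pm\|^2=h^2+O(1)$. Hence $G_{jk}^\pm\ge h^2\mu_K/2-O(1)$. On $\mathcal Q$, we also have $\ell_K^\pm\le|p_{K+1}|-h^2\mu_K$. A large $h$ completes the proof of both claims.

**Step 5: the objectives.** From now on, constants may depend on $\epsilon$, $K$ and $h$, but not on $\eta$. Write $x=(\eta\xi,w)\in\mathbb R^8$ and put

$$w_k^\pm=\Big(\tfrac14+\eta^2\big(2b_k^\pm-\|a_k^\pm\|^2\big)\Big)^{1/2},\qquad L_k^\pm(x)=\eta^2\ell_k^\pm(\xi,0)+w_k^\pm w,$$

$$L_*(x)=\tfrac34w+\eta^2\Big(\sqrt{1+\operatorname{dist}(\xi,\mathcal Q)^2}-1\Big).$$

Define

$$f_\pm=\max\Big\{L_*,\ \sup_kL_k^\pm\Big\},\qquad g_+=g_-=g,\qquad g(x)=|w|+\eta^2\chi(r),\qquad x^0=(\eta\xi_0,0).$$

The gradient $s_k^\pm=(\eta a_k^\pm,w_k^\pm)$ of $L_k^\pm$ satisfies $\|s_k^\pm\|^2=\frac14+2\eta^2b_k^\pm$. For small $\eta$, the functions $f_\pm$ are therefore convex and $1$-Lipschitz, and $\|x^0\|\le1$. Moreover,

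$$F_\pm(x)\ge\tfrac14|w|+\eta^2\Big(\sqrt{1+\operatorname{dist}(\xi,\mathcal Q)^2}-1+\chi(r)\Big),$$

and $f_\pm=0$ when $w=0$ and $\xi\in\mathcal Q$. Thus $F_+$ and $F_-$ are nonnegative and have the same zero set, which contains the origin. It follows that

$$u_0(x)=\min\{F_+(x),F_-(x)\}\ge\eta^2\chi(r),\tag{22}$$

and (a) holds.

We now compute the envelopes. Fix a sign and omit it from the notation. Let $(\xi,\mu)\in\mathcal P_j$, $x=(\eta\xi,0)$ and $v=x-\mu s_j$. Direct expansion gives

$$L_j(v)-L_k(v)=\eta^2G_{jk}(\xi,\mu)-\tfrac\mu2(w_j-w_k)^2.$$

For $j,k>K$, (21) gives $\mu(w_j-w_k)^2\le C\eta^4\rho^2$. If exactly one index is at most $K$, the same quantity is at most $C\eta^4$. If both are at most $K$, then $L_j=L_k$. So (17) implies $L_j(v)\ge L_k(v)$ for all $k$, once $\eta$ is small.

We also have

$$|\ell_j(\xi,0)|+\operatorname{dist}(\xi-\mu a_j,\mathcal Q)^2\le C\mu,$$

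where $a_j$ carries the fixed sign. For $j>K$, this follows from (13), (16) and $|X_j|^2=\mu_j$. For $j\le K$, only finitely many points are involved. Hence

$$L_j(v)=-\mu/4+O(\eta^2\mu),\qquad L_*(v)=-3\mu/8+O(\eta^2\mu).$$

For small $\eta$, we conclude that $f(v)=L_j(v)$. Lemma 2.1 now gives

$$\tilde f_\pm\big((\eta\xi,0),\mu\big)=\eta^2\ell_j^\pm(\xi,\mu)-\frac\mu8,\qquad\nabla\tilde f_\pm\big((\eta\xi,0),\mu\big)=s_j^\pm\qquad\text{on }\mathcal P_j.\tag{23}$$

**Step 6: the iterates.** We prove by induction that $x^j=(\eta\xi_j,0)$. Suppose this holds for the earlier indices. Then $y^{j-1}=(\eta\hat\xi_j,0)$. By (23), the two brackets in the subproblem (3) for $x^j$ take, at $x=(\eta\xi_j,0)$, the values

$$\eta^2\big[\ell_j^\pm(\xi_j,\mu_j)-\ell_{j-1}^\pm(\xi_{j-1},\mu_j)\big]+g(x)-g(x^{j-1}).$$

For $j=1$ we used $\xi_0=\hat\xi_1$.

These two values are equal. For $j\le K+1$, the terms $\pm p_{K+1}$ cancel. For $j>K+1$, the part that depends on the sign is

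$$\pm\big[p_j-p_{j-1}-d_{j-1}(\mu_{j-1}-\mu_j)\big]=0.\tag{24}$$

Both objectives are therefore active. Take the multipliers $(1\pm\omega_j)/2$ if $j>K$, and $1/2$ if $j\le K$. They combine the gradients $s_j^\pm$ into $(\eta a_j,\bar w)$, where $|\bar w|\le1$. Since $(\eta\zeta_j,-\bar w)\in\partial g(x)$, equation (16) is exactly the optimality condition for (3). Thus $x^j=(\eta\xi_j,0)$, and (b) follows from (22). ∎

**Remark 5.3.** Equation (24) is where the reference values of SAPGM enter. For the lagged variant, the term containing $d_{j-1}$ would be absent. Both objectives could then be active only if $p_j=p_{j-1}$.

## 6. Lower Bounds and Divergence

Let $\epsilon,\eta,K$ be as in Proposition 5.2, and write $r=(r^{(1)},r^{(2)})$. We use functions and forces of the form

$$\chi(r)=\sum_{l\ge1}\delta_l\big(r^{(2)}-\tau_lr^{(1)}\big)_+,\qquad\nu_k=\lambda\frac{\mu_k}{\sqrt{S_k}}\,(1,\kappa_k)\quad(k>K).\tag{25}$$

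Here $\delta_l\ge0$, $\sum_l\delta_l\le1/2$ and $0\le\tau_l\le1$, so $\chi$ is $1$-Lipschitz. We call $(\kappa_k)$ *admissible* if $0<\kappa_k\le\kappa_*$ and $0\le\kappa_k-\kappa_{k+1}\le1/k$. Let $\bar r=\mathcal T\nu$ be the trajectory obtained when $\chi=0$.

**Lemma 6.1.** *There are $\lambda,\kappa_*\in(0,1]$, depending only on the parameters, such that the following hold for all data (25) with admissible $(\kappa_k)$. The sequence (12) satisfies (13) and (14) for suitable $\phi_k$. For $k>K$,*

$$c\lambda\sqrt{S_k}\le\bar r_k^{(1)}\le r_k^{(1)},\qquad\|r_k\|\le C\lambda\sqrt{S_k},\qquad r_k^{(2)}\le\bar r_k^{(2)},\qquad\bar r_k^{(2)}\ge\kappa_k\bar r_k^{(1)}.\tag{26}$$

*Proof.* The constants in this proof do not depend on $\lambda$ or $\kappa_*$. We have $r=\bar r-\mathcal T\zeta$ with $\zeta_k\in\partial\chi(r_k)$. Since $\zeta_k^{(1)}\le0\le\zeta_k^{(2)}$, the comparisons between $r$ and $\bar r$ follow. The last inequality in (26) holds because $\kappa_k$ is nonincreasing.

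The sequence $\mu_k\nu_k^{(1)}$ is nonincreasing for $k>K$. So (5) gives

$$\bar r_k^{(1)}-\bar r_{k-1}^{(1)}\ge ck\mu_k\nu_k^{(1)}\ge c\lambda\big(\sqrt{S_k}-\sqrt{S_{k-1}}\big).$$

Summing, and recalling that $K$ is fixed, we get $\bar r_k^{(1)}\ge c\lambda\sqrt{S_k}$.

For the upper bound, we use the standard estimate for perturbed inertial methods [1]. Put

$$\theta_k=\frac{\alpha-1}{t_{k+1}},\qquad T_k=\frac{2\gamma\mu_k}{\theta_{k-1}^2},\qquad z_k=r_{k-1}+\frac{r_k-r_{k-1}}{\theta_{k-1}},\qquad J_k=\big(T_k\chi(r_k)+\|z_k\|^2\big)^{1/2}.$$

Then $(1-\theta_k)T_{k+1}\le T_k$ and $\zeta_{k+1}=\nu_{k+1}+\theta_k(z_k-z_{k+1})/(\gamma\mu_{k+1})$. The subgradient inequality, tested at $(1-\theta_k)r_k$, gives

$$\chi(r_{k+1})\le(1-\theta_k)\chi(r_k)+\theta_k\langle\zeta_{k+1},z_{k+1}\rangle.$$

Multiplying by $T_{k+1}$ yields $J_{k+1}^2\le J_k^2+T_{k+1}\theta_k\|\nu_{k+1}\|J_{k+1}$. Therefore

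$$J_{k+1}\le J_k+C\lambda\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big),$$

and $\|z_k\|\le C\lambda\sqrt{S_k}$. Since $r_{k+1}=(1-\theta_k)r_k+\theta_kz_{k+1}$, we obtain

$$\|r_k\|\le C\lambda\sqrt{S_k},\qquad\|r_{k+1}-r_k\|\le C\lambda\sqrt{S_k}/k.\tag{27}$$

This proves (26).

For $j>K$, we now have $r_j^{(1)}+\kappa_kr_j^{(2)}\ge\lambda\sqrt{S_j}\,(c-C\kappa_*)$. A small $\kappa_*$ therefore gives $\langle\nu_k,r_j\rangle\ge0$. Define

$$\phi_k=\sum_{l\ge k}\langle\nu_l,r_{l+1}-r_l\rangle.$$

By (27), $|\phi_k|+\langle\nu_k,r_k\rangle\le C\lambda^2\mu_k$. So (13) holds for small $\lambda$.

To prove (14), let $n'=\max\{j,k\}$. If $n'>2n$, the bounds just proved show that the left side of (14) is at least $-C\lambda^2\mu_n$. If $n'\le2n$, its absolute value is

$$\Big|\sum_{l=n}^{n'-1}\langle\nu_k-\nu_l,r_{l+1}-r_l\rangle\Big|\le C\lambda^2\mu_n\frac{(j-k)^2}{n^2}.$$

Here we used (27), the bound $S_{2n}\le CS_n$, and $\|\nu_{l+1}-\nu_l\|\le C\lambda\mu_l/(l\sqrt{S_l})$. In both cases, (4) gives (14) for small $\lambda$. ∎

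Let $\mathcal U_m(N)$ be the supremum of $u_0(x^N)$ for SAPGM over all dimensions, all problems with $m$ objectives, and all starting points that satisfy Assumption 3.1. Let $\mathcal U_m^{\rm lag}(N)$ be the same quantity for the lagged variant.

**Theorem 6.2.** *Let $\alpha>3$, $\mu_0>0$, $0<\gamma\le1$ and $0\le\sigma\le1$. For all large $N$,*

$$\mathcal U_m(N)\asymp\frac{S_N}{N^2\mu_N}\quad(m\ge2),\qquad\mathcal U_1(N)\asymp\mathcal U_m^{\rm lag}(N)\asymp\frac1{N^2\mu_N}\quad(m\ge1).$$

*The constants do not depend on $m$. The first lower bound holds already in $\mathbb R^8$, for problems whose objectives have a common minimizer.*

*Proof.* The upper bounds follow from Theorem 4.2, since SAPGM is the lagged variant when $m=1$.

For the second lower bound, take $f_i=0$, $g_i(x)=\delta|x|$ and $x^0=1$, with $\delta=1/(2\varsigma_N)$. Then $x^k=1-\delta\varsigma_k$ for $k\le N$, so $u_0(x^N)=1/(4\varsigma_N)$.

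For the first lower bound, let $N>K$. Take $\kappa_k=\kappa_*$ and $\chi(r)=\delta\,(r^{(2)})_+$, with $\delta=\bar r_N^{(2)}/(2\varsigma_N)$. Since $\|\nu_k\|\le1$, we have $\delta\le1/2$. Moreover,

$$r_N^{(2)}\ge\bar r_N^{(2)}-\delta\varsigma_N=\bar r_N^{(2)}/2.$$

Lemma 6.1 and Proposition 5.2 give a bi-objective problem with

$$u_0(x^N)\ge\eta^2\,\frac{(\bar r_N^{(2)})^2}{4\varsigma_N}\ge\frac{c\,S_N}{N^2\mu_N}.$$

For $m>2$, repeat one of the objectives. This changes neither (3) nor $u_0$. ∎

Substituting the order of $S_N$ gives the table in Section 1. The problem in Theorem 6.2 depends on $N$, whereas the statements in [7] concern one fixed problem. The next theorem covers that setting.

**Theorem 6.3.** *Let $\alpha>3$, $\mu_0>0$, $0<\gamma\le1$ and $0\le\sigma\le1/2$, and let $\varepsilon_k\to0$ be any positive sequence. There are a bi-objective problem on $\mathbb R^8$, whose objectives have a common minimizer, and a starting point satisfying Assumption 3.1, such that the SAPGM iterates obey*

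$$\|x^k\|\to\infty\qquad\text{and}\qquad u_0(x^k)\ge\varepsilon_k\frac{S_k}{k^2\mu_k}\quad\text{for infinitely many }k.$$

*In particular, the choice $\varepsilon_k=S_k^{-1/2}$ gives $\limsup_k\,k\,u_0(x^k)/\ln^\sigma k=\infty$.*

*Proof.* Here $S_k\to\infty$, so we may enlarge $\varepsilon_k$ and assume $\varepsilon_k\ge1/S_k$. Put $\kappa_1=\kappa_*$ and

$$\kappa_{k+1}=\max\Big\{\kappa_k-\frac1k,\ \min\big\{\kappa_*,\ \sup_{l>k}\varepsilon_l^{1/4}\big\}\Big\}.$$

This sequence is admissible, tends to zero, and satisfies $\kappa_k^2/\varepsilon_k\to\infty$.

Applying (26) with $\chi=0$, we get $\bar r_k^{(1)}\to\infty$, $\bar r_k^{(2)}\to\infty$ and $\bar r_k^{(2)}/\varsigma_k\to0$. We also have $\bar r_k^{(2)}/\bar r_k^{(1)}\to0$, because $\kappa_k\to0$ and any finite part of the force has a bounded response.

We choose the terms of $\chi$ in (25) inductively, starting from $\delta_0=1/2$ and $N_0=K$. Suppose that $\delta_l,\tau_l>0$ have been chosen for $1\le l<j$. Whatever the later terms are, (26) gives

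$$r_k^{(2)}-\tau_lr_k^{(1)}\le\bar r_k^{(2)}-\tau_l\bar r_k^{(1)}<0$$

for all $k$ beyond an index that depends only on $\tau_l$. So the first $j-1$ terms contribute to $\zeta_k$ only during a fixed finite set of steps. Their total effect on $r_k^{(2)}$ is bounded by a number $B_j$ that does not depend on the later terms.

Choose $N_j>N_{j-1}$ so large that, with $R_j=\bar r_{N_j}^{(2)}$,

$$R_j\ge4B_j,\qquad\delta_j:=\frac{R_j}{8\varsigma_{N_j}}\le\frac{\delta_{j-1}}2.$$

Then choose $\tau_j\in(0,1]$ with $\tau_jC\lambda\sqrt{S_{N_j}}\le R_j/4$, where $C$ is the constant in (26).

For the resulting function $\chi$, we have $\sum_{l\ge j}\delta_l\le2\delta_j$. Hence

$$r_{N_j}^{(2)}\ge R_j-B_j-2\delta_j\varsigma_{N_j}\ge R_j/2.$$

The $j$-th term of $\chi$ alone therefore gives

$$\chi(r_{N_j})\ge\frac{\delta_jR_j}4=\frac{R_j^2}{32\varsigma_{N_j}}\ge c\,\kappa_{N_j}^2\frac{S_{N_j}}{N_j^2\mu_{N_j}}.$$

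Apply Lemma 6.1 and Proposition 5.2. Since $\kappa_k^2/\varepsilon_k\to\infty$, the required bound on $u_0$ holds at $k=N_j$ for all large $j$. Finally, $\|x^k\|\ge\eta r_k^{(1)}\ge c\sqrt{S_k}\to\infty$. ∎

## 7. Conclusions

With Moreau smoothing and $0\le\sigma\le1$, the threshold $\sigma>1/2$ of SAPGM is exact for every $m\ge2$. It is necessary and sufficient both for the rate $O(\ln^\sigma k/k)$ and for convergence of the iterates on all problems satisfying Assumption 3.1. For one objective there is no such threshold. Keeping the old reference values removes it for every $m$, and gives the rate $O(1/k)$ with convergent iterates when $\sigma=0$.

Our examples depend on the parameters of the method, use a nonzero common term $g$, and have unbounded solution sets. We have not decided whether the separation persists for two objectives with $g_1=g_2=0$, or for a fixed problem with compact level sets.
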